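\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Logarithmic Sobolev Constants for Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent analysis of online mirror descent for Schr\"odinger bridges assumes a logarithmic Sobolev inequality (LSI) between pairs of bridges. We ask what constant this inequality inherits from the marginals at volatility $\eps$. If both marginals are $1$-strongly log-concave, we prove that the optimal constant is exactly $1+1/\eps$, in every dimension and without smoothness assumptions. A single measure on the line attains it for all $\eps$, although the standard Gaussian bridge has constant less than $2$. If one marginal only satisfies the Gaussian LSI, we again determine the optimal constant, which is now asymptotic to $1/\eps^2$. If both marginals only satisfy the Gaussian LSI, inheritance fails: we construct a smooth log-concave measure of this kind whose bridge to itself satisfies no LSI for any $\eps\le1/2$. All three answers persist when the inequality is tested only against other bridges. Finally, we show that Wasserstein midpoints of $1$-strongly log-concave measures on $\R^3$ satisfy no uniform LSI, in contrast with the sharp Talagrand inequality recently proved for them.
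\end{abstract}

\section{Introduction}

A Schr\"odinger bridge (SB) couples two distributions through a noisy transport, and many generative models are trained to approximate one. Guarantees for such training often need a functional inequality for the coupling, while the modeling assumptions concern only its marginals. Passing from the marginals to the coupling is delicate. A bridge is defined implicitly, and it need not be log-concave even when both marginals are strongly log-concave.

The online mirror descent (OMD) framework of \citet{han} gives this issue a specific form. Their Assumption~1 postulates a constant $\omega>0$ such that any two bridges $\pi$ and $\sigma=e^{f\oplus g}\pi$ in the model class satisfy
\begin{equation}\label{eq:han}
\KL(\sigma\Vert\pi)\le\frac1{2\omega}\int\bigl(|\nabla f(x)|^2+|\nabla g(y)|^2\bigr)\,d\sigma .
\end{equation}
The constant $\omega$ sets the step sizes in their regret analysis, and the regret bound is proportional to $\omega^{-1/2}$. They motivate the assumption by log-concavity of the marginals and a theorem of \citet{conforti}, and leave $\omega$ unspecified. Inequality \eqref{eq:han} is weaker than a full LSI, because the perturbation is a sum of one-variable functions. Its linearization holds for \emph{every} coupling of two measures with a spectral gap, since $\mathrm{Var}(f\oplus g)\le2\,\mathrm{Var}f+2\,\mathrm{Var}\,g$. One might therefore expect $\omega$ to depend only on the LSI constants of the marginals.

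In this paper, we ask: \emph{what is the best $\omega$ that the marginals guarantee?} The expectation above turns out to be wrong. The best constant depends on the volatility, in a way that is governed by how many of the two marginals are strongly log-concave (Table~\ref{tab}).

\begin{table}[h]
\centering
\caption{Worst-case value of $1/\omega$, which is also the worst-case constant of the full LSI. SLC means $1$-strongly log-concave, and LSI means log-Sobolev constant at most $1$. Every SLC measure is LSI.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Marginals & Worst-case constant & Range & Result\\
\midrule
SLC, SLC & $1+1/\eps$ & $\eps>0$ & Theorem~\ref{thm:two}\\[2pt]
LSI, SLC & $\bigl(1+\sqrt{1+4\eps^2}\bigr)^2/(4\eps^2)$ & $\eps>0$ & Theorem~\ref{thm:one}\\[2pt]
LSI, LSI & $+\infty$ & $0<\eps\le1/2$ & Theorem~\ref{thm:none}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Our contributions.}\hspace{6pt} To our knowledge, these are the first sharp log-Sobolev bounds for bridges between general marginals.
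\begin{itemize}
\item We prove the dimension-free bound $1+1/\eps$ for strongly log-concave marginals. Without an upper Hessian bound, the existing arguments give order $1/\eps^2$. Our proof contracts Bregman divergences along the Gibbs sampler of the bridge (\S\ref{sec:two}).
\item We construct two measures on the line that attain all three rows of Table~\ref{tab}, simultaneously for all the stated volatilities (\S\ref{sec:less}).
\item We show that in dimension three there is no uniform LSI at zero volatility either, for optimal plans or along Wasserstein geodesics (\S\ref{sec:zero}).
\end{itemize}

\section{Related Work}

\noindent\textbf{LSI for bridges.}\hspace{6pt} The closest result is Theorem~1.3 of \citet{conforti}. It gives an LSI for the bridge when one marginal is asymptotically log-concave and the other satisfies an LSI and has a potential with Hessian bounded above. For strongly log-concave marginals, the underlying Hessian estimates are those of \citet{cp}, and the constant becomes of order $\eps^{-2}$ when the upper bound is sent to infinity.\footnote{In the arXiv version dated February 2024, the gradient factors $C_{t,T}$ enter the constant to the first power, where $T=\eps$. We read them as squared. Indeed, for marginals $\mathcal N(0,s^2)$ and $\mathcal N(0,1)$ with $s<1/2$, the unsquared expression tends to $2s$ as $T\to0$, while the second marginal forces a constant of at least $1$.} \citet{clp} prove LSIs for the conditional laws of a bridge, and a projected LSI for competitors with the \emph{same} marginals. In \eqref{eq:han} the marginals change.

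\medskip\noindent\textbf{Gibbs samplers and two-scale criteria.}\hspace{6pt} \citet{marton} derives LSIs from Wasserstein contraction of Gibbs samplers under weak dependence. Our proof of Theorem~\ref{thm:two} follows this general strategy, but allows arbitrarily strong interaction. The upper bound in Theorem~\ref{thm:one} is the two-scale argument of \citet{govw}; what is new there is that a bridge attains it. \citet{ckp} study the Gibbs sampler of an entropic coupling as an approximation of mirror Langevin diffusion, and prove convergence rates in $\chi^2$.

\medskip\noindent\textbf{Unregularized transport.}\hspace{6pt} \citet{kol} showed that log-concavity of both marginals gives nonnegative curvature in the Hessian metric of the Brenier potential. Our Lemma~\ref{lem:contract} can be viewed as a discrete-time counterpart. \citet{gmw} prove a sharp Talagrand inequality along Wasserstein geodesics with strongly log-concave endpoints. Theorem~\ref{thm:zero} shows that it cannot be upgraded to an LSI. Its proof uses the Knothe limit of \citet{cgs}.

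\medskip\noindent\textbf{Large-deviation obstructions.}\hspace{6pt} Our lower bounds compare an energy with its squared gradient far in the tails. This is the link between log-Sobolev and Polyak--\L ojasiewicz constants studied by \citet{cs}.

\section{General Properties of Bridges and Log-Sobolev Constants}\label{sec:prelim}

\noindent\textbf{Notation.}\hspace{6pt} We write $\kappa=1/\eps$ and $(f\oplus g)(x,y)=f(x)+g(y)$. The mean of a measure $\lambda$ is $m(\lambda)$, and we identify measures with their densities. A probability measure $e^{-V}$ is $\alpha$-strongly log-concave ($\alpha$-SLC) if $V-\frac\alpha2|\cdot|^2$ is convex, with the value $+\infty$ allowed. The Bregman divergence of a differentiable function $U$ is
\[
D_U(z\Vert z')=U(z)-U(z')-\langle\nabla U(z'),z-z'\rangle .
\]

\noindent\textbf{The static bridge.}\hspace{6pt} Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments. The bridge $\pi_\eps(\mu,\nu)$ is the unique coupling that minimizes $\int\frac12|x-y|^2d\pi+\eps\KL(\pi\Vert\mu\otimes\nu)$. If the marginals converge in $W_2$, their bridges converge weakly \citep{gnb}. When $\mu=e^{-V}$ and $\nu=e^{-W}$ are positive, the bridge has the form \citep{nutz}
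\begin{equation}\label{eq:form}
\pi(x,y)=e^{\kappa\langle x,y\rangle-\Phi(x)-\Psi(y)},\qquad\Phi=V+\varphi,\qquad\Psi=W+\psi,
\end{equation}
where
\[
\varphi(x)=\log\int e^{\kappa\langle x,y\rangle-\Psi(y)}dy,\qquad
\psi(y)=\log\int e^{\kappa\langle x,y\rangle-\Phi(x)}dx .
\]
These log-Laplace transforms are convex and finite almost everywhere. Hence they are finite everywhere and smooth. The conditional laws of $\pi$ are
\[
P_x(y)=e^{\kappa\langle x,y\rangle-\varphi(x)-\Psi(y)},\qquad Q_y(x)=e^{\kappa\langle x,y\rangle-\psi(y)-\Phi(x)} .
\]
They form exponential families, so
\begin{equation}\label{eq:exp}
\nabla\varphi(x)=\kappa\,m(P_x),\qquad\nabla^2\varphi(x)=\kappa^2\mathrm{Cov}(P_x),\qquad\KL(P_x\Vert P_{x'})=D_\varphi(x'\Vert x),
\end{equation}
and likewise for $Q$ and $\psi$. If $\nu$ is $1$-SLC, then so is every $P_x$.

\medskip\noindent\textbf{Two log-Sobolev constants.}\hspace{6pt} We distinguish the full inequality from its restriction to bridges.

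\begin{definition}
For a probability measure $\lambda$, let $C(\lambda)\in[0,\infty]$ be the least $C$ such that
\[
\Ent_\lambda(F^2)\le2C\int|\nabla F|^2d\lambda
\]
for all smooth bounded $F$ with bounded gradient. For a coupling $\pi$, let $C^\oplus(\pi)$ be the least such constant when only products $F(x)G(y)$ of such functions are tested.
\end{definition}

Equivalently, $C(\pi)$ is the best constant in
\begin{equation}\label{eq:lsi}
\KL(\sigma\Vert\pi)\le\frac C2\,(I_x+I_y),\qquad I_x=\int|\nabla_x\ell|^2d\sigma,\quad I_y=\int|\nabla_y\ell|^2d\sigma,
\end{equation}
over $\sigma\propto e^\ell\pi$ with $\ell\in C_c^\infty$. To see this, cut off $F$, take $\ell=\log(1+F^2/\delta)$, and let $\delta\to0$. In the same way, $C^\oplus(\pi)$ is the best value of $1/\omega$ in \eqref{eq:han} over $\sigma\propto e^{f\oplus g}\pi$ with $f,g\in C_c^\infty$. Since $C^\oplus\le C$, we prove upper bounds for $C$ and lower bounds for $C^\oplus$.

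We use the following standard facts \citep{bgl}. A $1$-SLC measure has $C\le1$. If $C(\lambda)\le1$, then $\mathrm{Cov}(\lambda)\preceq I$ and $|m(\lambda')-m(\lambda)|^2\le2\KL(\lambda'\Vert\lambda)$ for all $\lambda'$. An $L$-Lipschitz map multiplies $C$ by at most $L^2$, and the constant of a product is the larger constant of its factors. Finally, $C$ is lower semicontinuous under weak convergence.

\section{The Log-Sobolev Constant of a Schr\"odinger Bridge}

Our examples use two smooth, even, positive densities on $\R$, defined in Appendix~\ref{app:ex}. The measure $\nu_\star$ is $1$-SLC. The measure $\mu_\star$ is log-concave and is a $1$-Lipschitz image of the standard Gaussian, so $C(\mu_\star)\le1$. Neither depends on $\eps$. Bridges tensorize, so products with standard Gaussians carry each example to every dimension.

\subsection{Two strongly log-concave marginals}\label{sec:two}

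\begin{theorem}[Sharp LSI]\label{thm:two}
If $\mu$ and $\nu$ are $1$-SLC on $\R^d$, then for every $\eps>0$,
\[
C\bigl(\pi_\eps(\mu,\nu)\bigr)\le1+\frac1\eps .
\]
Moreover, $C^\oplus(\pi_\eps(\nu_\star,\nu_\star))=1+1/\eps$ for every $\eps>0$.
\end{theorem}

\begin{proof}[Sketch of proof]
Start the Gibbs sampler of $\pi$ from both marginals of $\sigma$, and couple consecutive laws. Let $c_n$ be the relative entropy between the coupled transitions at step $n$, and let $e_n$ be half the mean squared displacement. Optimal transport bounds the Bregman divergence of $\Phi$ by a relative entropy, and $D_\Phi=D_V+D_\varphi$. The first term controls the displacement. By \eqref{eq:exp}, the second term is the relative entropy of the \emph{next} transition. Iterating gives
\[
\sum_{n\ge0}e_n\le c_0,\qquad\sum_{n\ge2}c_n\le\kappa c_1 .
\]
Step $n$ dissipates at most $c_n+\kappa e_n$ of entropy, so $\KL(\sigma\Vert\pi)\le(1+\kappa)(c_0+c_1)$. Half the Fisher information bounds $c_0+c_1$. The full proof is in Appendices~\ref{app:two} and~\ref{app:ex}.
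\end{proof}

Gaussians are far from extremal here. The bridge between standard Gaussians has a correlation $\rho\in(0,1)$, and its constant is $1+\rho<2$ for every $\eps$.

\subsection{Removing curvature from the marginals}\label{sec:less}

Strong log-concavity is often used only as a convenient sufficient condition for an LSI. The next two theorems show that in Theorem~\ref{thm:two} it is needed for each marginal.

\begin{theorem}[One curved marginal]\label{thm:one}
If $C(\mu)\le1$ and $\nu$ is $1$-SLC on $\R^d$, then for every $\eps>0$,
\[
C\bigl(\pi_\eps(\mu,\nu)\bigr)\le\Gamma_\eps:=\frac{\bigl(1+\sqrt{1+4\eps^2}\bigr)^2}{4\eps^2}.
\]
Moreover, $C^\oplus(\pi_\eps(\mu_\star,\nu_\star))=\Gamma_\eps$ for every $\eps>0$.
\end{theorem}

\begin{theorem}[Failure of inheritance]\label{thm:none}
For every $0<\eps\le1/2$, we have $C^\oplus(\pi_\eps(\mu_\star,\mu_\star))=\infty$.
\end{theorem}

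Neither extreme of the volatility reveals this failure. The diagonal coupling of $\mu_\star$, which corresponds to $\eps=0$, has constant at most $2$. The product coupling has constant at most $1$.

All three lower bounds have the same source. Suppose that, viewed from far away, $V$ and $W$ have corners at the origin. A moderate tilt cannot pull a conditional law away from such a corner, so $\varphi$ and $\psi$ are almost flat on a large rectangle. On that rectangle, nothing compensates for the saddle-shaped interaction $-\kappa xy$. The following proposition makes this precise.

\begin{proposition}[Saddle test]\label{prop:saddle}
Let $\mu=e^{-V}$ and $\nu=e^{-W}$ on $\R$, with $V,W$ smooth, even and convex. Suppose that, along a sequence $R_n\to\infty$,
\[
\frac{V'(R_nu)}{R_n}\to J_1+k_1u\quad(0<u<L_1),\qquad
\frac{W'(R_nv)}{R_n}\to J_2+k_2v\quad(0<v<L_2),
\]
where $J_i>0$, $k_i\ge0$ and $L_i\in(0,\infty]$. Define
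\[
\cE(u,v)=J_1u+\tfrac12k_1u^2+J_2v+\tfrac12k_2v^2-\kappa uv .
\]
If $C^\oplus=C^\oplus(\pi_\eps(\mu,\nu))$ is finite, then $2\cE\le C^\oplus|\nabla\cE|^2$ on the rectangle
\[
0\le u\le\min\{L_1,J_2/\kappa\},\qquad0\le v\le\min\{L_2,J_1/\kappa\}.
\]
\end{proposition}

\subsection{Zero volatility}\label{sec:zero}

On the line, the optimal plan between two $1$-SLC measures has constant at most $2$. Indeed, both coordinates are $1$-Lipschitz increasing functions of one Gaussian variable, by Caffarelli's contraction theorem. One could therefore suspect that the divergence in Theorem~\ref{thm:two} always disappears at $\eps=0$. In dimension three it does not.

\begin{theorem}[No uniform LSI along geodesics]\label{thm:zero}
For every $K<\infty$, there are $1$-SLC measures on $\R^3$ whose $W_2$-optimal coupling $(X,Y)$ satisfies
\[
C\bigl(\mathrm{Law}\,\tfrac{X+Y}2\bigr)>K,\qquad\text{and hence}\qquad C\bigl(\mathrm{Law}(X,Y)\bigr)>2K .
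\]
\end{theorem}

\section{Consequences for Online Mirror Descent}

For the Bregman potential $\Omega$ of \citet{han}, we have $D_\Omega(\sigma\Vert\pi)=\KL(\sigma\Vert\pi)$, and the first variations at two bridges differ by $f\oplus g$. The change of variables $(x,y)\mapsto(\sqrt\alpha x,\sqrt\beta y)$ preserves the form \eqref{eq:form} and replaces $\eps$ by $\eps\sqrt{\alpha\beta}$. Theorem~\ref{thm:two} therefore answers our question as follows.

\begin{corollary}[The value of $\omega$]\label{cor}
If $\pi$ is the bridge between an $\alpha$-SLC and a $\beta$-SLC measure, then in the notation of \eqref{eq:lsi},
\[
\KL(\sigma\Vert\pi)\le\frac12\Bigl(1+\frac1{\eps\sqrt{\alpha\beta}}\Bigr)\Bigl(\frac{I_x}\alpha+\frac{I_y}\beta\Bigr),
\]
and the prefactor is optimal. For $\alpha=\beta$, the largest $\omega$ for which \eqref{eq:han} holds for all such $\pi$ is
\[
\omega=\frac{\alpha^2\eps}{1+\alpha\eps}.
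\]
\end{corollary}

\begin{remark}[Asymptotically log-concave marginals]\label{rem:alc}
Consider the $C^2$ potentials $U$ that satisfy
\[
\langle\nabla U(x)-\nabla U(x'),x-x'\rangle\ge\alpha r^2-2r\sqrt L\tanh(r\sqrt L/2),\qquad r=|x-x'|.
\]
The corresponding measures have $C\le K$ for some $K=K(\alpha,L)$ \citep[Theorem~1.3 and Remark~1.7]{conforti}. The condition survives the addition of a smooth convex function, so it passes from $\nu$ to every $P_x$. The computation in Appendix~\ref{app:one} uses only LSIs for $\mu$ and $P_x$, and after rescaling it gives $C(\pi)\le K(2+K^2/\eps^2)$. Together with Corollary~\ref{cor}, this places the best $\omega$ for this class between orders $\eps^2$ and $\eps$. In particular, it cannot be independent of $\eps$.
\end{remark}

\begin{remark}[The role of the norm]
These results do not force the regret of OMD to depend on $\eps$. If $C(\mu),C(\nu)\le1$ and $\sigma\propto e^{f\oplus g}\pi$, then H\"older's inequality and Herbst's bound give
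\[
\KL(\pi\Vert\sigma)=\log\int e^{f\oplus g}d\pi-\int f\oplus g\,d\pi\le\tfrac12(\mathrm{Lip}\,f+\mathrm{Lip}\,g)^2
\]
for every $\eps$. The dependence on $\eps$ is the price of measuring the update in $L^2(\sigma)$, as \eqref{eq:han} does.
\end{remark}

\section{Conclusion}

We determined the log-Sobolev constant that a Schr\"odinger bridge inherits from its marginals. It is linear in $1/\eps$ with two strongly log-concave marginals, quadratic with one, and can be infinite with none. Restricting the inequality to pairs of bridges does not improve any of these answers.

\medskip\noindent\textbf{Limitations.}\hspace{6pt} The constants are worst-case values, attained far in the tails of marginals with unbounded Hessians. \citet{han} also require each potential to be globally Lipschitz. We do not impose this condition, which already excludes the bridge between two standard Gaussians. Our upper bounds concern a reference bridge whose marginals satisfy the hypotheses, and we do not claim that OMD iterates retain them.

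\medskip\noindent\textbf{Future research.}\hspace{6pt} We leave open the exact order in Remark~\ref{rem:alc}, the last row of Table~\ref{tab} for $\eps>1/2$, and Theorem~\ref{thm:zero} in dimension two.

{\small
\begin{thebibliography}{99}
\bibitem[Bakry et al.(2014)]{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Capdeville et al.(2026)]{ckp} B.~Capdeville, Y.-H.~Kim, and S.~Pal. Mirror Langevin diffusions: Convergence rates and Markov chain approximations. arXiv:2607.22892, 2026.
\bibitem[Carlier et al.(2010)]{cgs} G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41, 2010.
\bibitem[Chewi and Pooladian(2023)]{cp} S.~Chewi and A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361, 2023.
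\bibitem[Chewi and Stromme(2024)]{cs} S.~Chewi and A.~J.~Stromme. The ballistic limit of the log-Sobolev constant equals the Polyak--\L ojasiewicz constant. arXiv preprint, 2024.
\bibitem[Conforti(2024)]{conforti} G.~Conforti. Weak semiconvexity estimates for Schr\"odinger potentials and logarithmic Sobolev inequality for Schr\"odinger bridges. \emph{Probab. Theory Related Fields}, 2024. arXiv:2301.00083.
\bibitem[Conforti et al.(2023)]{clp} G.~Conforti, D.~Lacker, and S.~Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598, 2023.
\bibitem[Cordero-Erausquin(2017)]{ce} D.~Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms and applications. \emph{Canad. J. Math.}, 69, 2017.
\bibitem[Ghosal et al.(2022)]{gnb} P.~Ghosal, M.~Nutz, and E.~Bernton. Stability of entropic optimal transport and Schr\"odinger bridges. \emph{J. Funct. Anal.}, 283, 2022.
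\bibitem[Gozlan et al.(2026)]{gmw} N.~Gozlan, H.~Malamut, and I.~Waldspurger. Functional inequalities along Wasserstein geodesics. arXiv:2609.39252, 2026.
\bibitem[Grunewald et al.(2009)]{govw} N.~Grunewald, F.~Otto, C.~Villani, and M.~G.~Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45, 2009.
\bibitem[Han et al.(2025)]{han} D.-S.~Han, J.~Kim, H.~B.~Yoo, and B.-T.~Zhang. Variational online mirror descent for robust learning in Schr\"odinger bridge. \emph{Trans. Mach. Learn. Res.}, 2025. arXiv:2504.02618.
\bibitem[Marton(2013)]{marton} K.~Marton. An inequality for relative entropy and logarithmic Sobolev inequalities in Euclidean spaces. \emph{J. Funct. Anal.}, 264, 2013.
\bibitem[McCann(1997)]{mccann} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
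\bibitem[Nutz(2021)]{nutz} M.~Nutz. Introduction to entropic optimal transport. Lecture notes, Columbia University, 2021.
\bibitem[Villani(2009)]{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}}

\appendix
\section{Theoretical Details and Proofs}

\noindent\textbf{Reduction to smooth marginals.}\hspace{6pt} For the upper bounds, replace each marginal $\mathrm{Law}(X)$ by $\mathrm{Law}(\sqrt{1-t}\,X+\sqrt t\,G)$, where $G$ is an independent standard Gaussian. This preserves the property $C\le1$ and, by Pr\'ekopa's theorem, the property of being $1$-SLC. The new potential is smooth, with Hessian at most $t^{-1}I$. As $t\to0$, the marginals converge in $W_2$ and the bridges converge weakly. By lower semicontinuity of $C$, it suffices to treat the smoothed marginals.

In the setting of Theorem~\ref{thm:two}, \eqref{eq:exp} gives $0\preceq\nabla^2\varphi,\nabla^2\psi\preceq\kappa^2I$. We may thus assume there that $\Phi$ and $\Psi$ have bounded Hessians.

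Throughout Appendices~\ref{app:two} and~\ref{app:one}, we fix $\sigma\propto e^\ell\pi$ with $\ell\in C_c^\infty$. Its marginals are $\mu_0,\nu_0$, and its conditional laws are $\tilde P_x,\tilde Q_y$.

\medskip\noindent\textbf{A Bregman transport inequality.}\hspace{6pt} The next lemma is known \citep[see][]{ce}. We include the proof because we need one coupling that works for both orders of the arguments.

\begin{lemma}\label{lem:transport}
Let $\lambda$ and $\lambda'=e^{-U}$ be probability densities with finite second moments, whose logarithms are smooth with bounded Hessians. If $(Z,Z')$ is their $W_2$-optimal coupling, then $\E D_U(Z\Vert Z')\le\KL(\lambda\Vert\lambda')$.
\end{lemma}

\begin{proof}
By Brenier's theorem, $Z=\nabla\zeta(Z')$ with $\zeta$ convex. The equation $\lambda'=\lambda(\nabla\zeta)\det\nabla^2\zeta$ holds almost everywhere for the Alexandrov Hessian \citep{mccann}. Since $\log\det A\le\mathrm{tr}\,A-d$,
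\[
\KL(\lambda\Vert\lambda')\ge\E\bigl[U(Z)-U(Z')-\Delta\zeta(Z')+d\bigr].
\]
The Alexandrov Laplacian of a convex function is at most its distributional Laplacian. Integration by parts therefore gives $\E\Delta\zeta(Z')\le\E\langle\nabla U(Z'),Z\rangle$, and also $d=\E\langle\nabla U(Z'),Z'\rangle$. The cutoffs in these integrations can be removed because $Z$, $Z'$ and $\nabla U(Z')$ are square integrable. Substitution proves the claim.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:two}}\label{app:two}

Define $\nu_{n+1}=\int P_x\,\mu_n(dx)$ and $\mu_{n+1}=\int Q_y\,\nu_n(dy)$. We couple consecutive laws through random pairs of measures. Draw $X\sim\mu_0$ and $Y\sim\nu_0$, and set
\[
(M_0,M_0')=(\tilde P_X,P_X),\qquad(N_0,N_0')=(\tilde Q_Y,Q_Y).
\]
Given everything constructed so far, draw $(Y_n,Y_n')$ from the optimal coupling of $(M_n,M_n')$, and $(X_n,X_n')$ from the optimal coupling of $(N_n,N_n')$. These couplings depend measurably on their marginals \citep[Corollary~5.22]{villani}. Then set
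\[
(M_{n+1},M_{n+1}')=(P_{X_n},P_{X_n'}),\qquad(N_{n+1},N_{n+1}')=(Q_{Y_n},Q_{Y_n'}).
\]
By induction, $X_n\sim\mu_n$, $X_n'\sim\mu_{n+1}$, $Y_n\sim\nu_n$ and $Y_n'\sim\nu_{n+1}$. Put
\begin{align*}
a_n^2&=\E|X_n-X_n'|^2,& b_n^2&=\E|Y_n-Y_n'|^2,& e_n&=\tfrac12(a_n^2+b_n^2),\\
p_n&=\E\,\KL(M_n\Vert M_n'),& q_n&=\E\,\KL(N_n\Vert N_n'),& c_n&=p_n+q_n .
\end{align*}
Let $\bar p_n,\bar q_n,\bar c_n$ denote the same quantities with the arguments of $\KL$ exchanged. By \eqref{eq:exp},
\begin{equation}\label{eq:p}
p_{n+1}=\E D_\varphi(X_n'\Vert X_n),\qquad\bar p_{n+1}=\E D_\varphi(X_n\Vert X_n').
\end{equation}
All these quantities are finite, because $\ell$, $d\mu_n/d\mu$, $d\nu_n/d\nu$, $\nabla^2\varphi$ and $\nabla^2\psi$ are bounded. Each inequality below has a mirror image, obtained by exchanging the roles of $x$ and $y$.

\begin{lemma}[Bregman contraction]\label{lem:contract}
We have $\sum_{n\ge0}e_n\le c_0$ and $\sum_{n\ge2}c_n\le\kappa c_1$.
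\end{lemma}

\begin{proof}
For $n\ge0$, the potential of $N_n'$ is $\Phi$ plus an affine function. Strong convexity of $V$ gives
\[
D_\Phi(x\Vert x')\ge\tfrac12|x-x'|^2+D_\varphi(x\Vert x').
\]
Lemma~\ref{lem:transport} and \eqref{eq:p} thus yield $q_n\ge\frac12a_n^2+\bar p_{n+1}$. For $n\ge1$, the potential of $N_n$ also has this form, so the same coupling yields $\bar q_n\ge\frac12a_n^2+p_{n+1}$. Adding the mirror images, we obtain
\begin{equation}\label{eq:r12}
\bar c_{n+1}\le c_n-e_n,\qquad c_{n+2}\le\bar c_{n+1}-e_{n+1}\qquad(n\ge0).
\end{equation}
Hence $e_n+e_{n+1}\le c_n-c_{n+2}$. Summing over even $n$, and separately over odd $n$, gives
\begin{equation}\label{eq:sums}
\sum_{n\ge0}e_n\le c_0,\qquad\sum_{n\ge1}e_n\le c_1 .
\end{equation}
Next, by \eqref{eq:exp} and \eqref{eq:p},
\begin{align*}
p_{n+1}+\bar p_{n+1}&=\E\langle\nabla\varphi(X_n)-\nabla\varphi(X_n'),X_n-X_n'\rangle\\
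&=\kappa\,\E\langle Y_{n+1}-Y_{n+1}',X_n-X_n'\rangle\le\tfrac\kappa2(a_n^2+b_{n+1}^2).
\end{align*}
With its mirror image and \eqref{eq:r12}, this gives
\[
c_{n+1}+c_{n+2}\le c_{n+1}+\bar c_{n+1}\le\kappa(e_n+e_{n+1}).
\]
Sum over odd $n$ and use the second bound in \eqref{eq:sums}.
\end{proof}

\begin{lemma}[Entropy dissipation]\label{lem:diss}
We have $\KL(\sigma\Vert\pi)\le\sum_{n\ge0}(c_n+\kappa e_n)$.
\end{lemma}

\begin{proof}
Let $A_n=\KL(\mu_n\Vert\mu)$, $B_n=\KL(\nu_n\Vert\nu)$ and $H_n=\frac12(A_n+B_n+c_n)$. The chain rule gives $\KL(\sigma\Vert\pi)=A_0+p_0=B_0+q_0=H_0$.

Fix $n$. We have $M_n'=P_Z$ for a variable $Z\sim\mu_n$, namely $Z=X$ if $n=0$ and $Z=X_{n-1}'$ otherwise. On an enlarged space, choose $Z'$ so that $(Z,Z')$ has the law of $(X_n,X_n')$. Given $(Z,Z',M_n)$, draw $\hat Y\sim M_n$. The law $\gamma$ of $(Z',\hat Y)$ has marginals $\mu_{n+1}$ and $\nu_n$. Data processing, the chain rule and convexity of $\KL$ give
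\[
B_n\le\KL(\gamma\Vert\pi)\le A_{n+1}+\E\,\KL(M_n\Vert P_{Z'}).
\]
The function $\log(P_Z/P_{Z'})$ is affine with gradient $\kappa(Z-Z')$. Therefore
\[
\KL(M_n\Vert P_{Z'})=\KL(M_n\Vert M_n')+\KL(P_Z\Vert P_{Z'})+\kappa\langle Z-Z',m(M_n)-m(M_n')\rangle .
\]
Since $\E|m(M_n)-m(M_n')|^2\le b_n^2$, we obtain
\[
B_n\le A_{n+1}+p_n+p_{n+1}+\kappa a_nb_n .
\]
Adding the mirror image and using $a_nb_n\le e_n$ gives $H_n\le H_{n+1}+c_n+\kappa e_n$.

It remains to show that $H_n\to0$. Lemma~\ref{lem:contract} gives $c_n\to0$. The densities $d\mu_n/d\mu$ and $d\nu_n/d\nu$ are obtained by alternately projecting, in $L^2(\pi)$, onto the functions of $x$ and the functions of $y$. These subspaces meet only in the constants, because $\pi$ has a positive density. By von Neumann's alternating projection theorem, both densities tend to $1$ in $L^2$. As $\KL\le\chi^2$, we get $A_n,B_n\to0$.
\end{proof}

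\begin{lemma}[Fisher information bounds two steps]\label{lem:fisher}
We have $c_0+c_1\le\frac12(I_x+I_y)$.
\end{lemma}

\begin{proof}
Conditionally on $Y$, write $N_0=e^hN_0'$, where $h$ is $\ell(\cdot,Y)$ plus a constant. Then $\E h(X_0)=q_0$, and the potential of $N_0$ is $\Phi-h$ plus an affine function. Apply Lemma~\ref{lem:transport} with $\lambda=N_0'$ and $\lambda'=N_0$, and average over $Y$:
\[
\E\bigl[D_\Phi(X_0'\Vert X_0)-h(X_0')+h(X_0)+\langle\nabla h(X_0),X_0'-X_0\rangle\bigr]\le-\E h(X_0').
\]
By \eqref{eq:p}, $\E D_\Phi(X_0'\Vert X_0)\ge\frac12a_0^2+p_1$. Since $(X_0,Y)\sim\sigma$, it follows that
\[
\tfrac12a_0^2+p_1+q_0\le\E\langle\nabla_x\ell(X_0,Y),X_0-X_0'\rangle\le\tfrac12I_x+\tfrac12a_0^2 .
\]
Thus $q_0+p_1\le\frac12I_x$. The mirror image is $p_0+q_1\le\frac12I_y$.
\end{proof}

Combining the three lemmas,
\[
\KL(\sigma\Vert\pi)\le c_0+c_1+\kappa c_1+\kappa c_0\le\frac{1+\kappa}2\,(I_x+I_y).
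\]
This is the upper bound in Theorem~\ref{thm:two}.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:one}}\label{app:one}

The density $d\mu_0/d\mu$ is proportional to $\int e^{\ell(x,y)}P_x(dy)$. It is smooth, positive, and constant outside a compact set. Differentiation gives
\[
\nabla\log\frac{d\mu_0}{d\mu}(x)=\int\nabla_x\ell\,d\tilde P_x+\kappa\bigl(m(\tilde P_x)-m(P_x)\bigr).
\]
Since $C(P_x)\le1$,
\[
|m(\tilde P_x)-m(P_x)|^2\le2\KL(\tilde P_x\Vert P_x)\le\int|\nabla_y\ell|^2d\tilde P_x .
\]
The chain rule, the LSI for $\mu$ and the triangle inequality in $L^2(\mu_0)$ now give
\[
2\KL(\sigma\Vert\pi)\le\bigl(\sqrt{I_x}+\kappa\sqrt{I_y}\bigr)^2+I_y .
\]
The quadratic form $(s+\kappa t)^2+t^2$ has determinant $1$ and trace $2+\kappa^2$, so its largest eigenvalue is $\Gamma_\eps$. Its matrix has positive entries, and hence
\begin{equation}\label{eq:eig}
\Gamma_\eps=\max_{s,t>0}\frac{(s+\kappa t)^2+t^2}{s^2+t^2}.
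\end{equation}
In particular, $2\KL(\sigma\Vert\pi)\le\Gamma_\eps(I_x+I_y)$.\qed

\subsection{Proof of Proposition~\ref{prop:saddle}}

By continuity, it suffices to consider $(u,v)$ in the interior of the rectangle.

\medskip\noindent\textbf{The potentials are flat.}\hspace{6pt} By uniqueness, $\pi$ is invariant under $(x,y)\mapsto(-x,-y)$. Thus the convex functions $\varphi,\psi$ are even, and $\varphi',\psi'\ge0$ on $[0,\infty)$. Fix $u'\in(u,J_2/\kappa)$ and $\delta\in(0,L_2)$. For large $n$ and all $y\ge\delta R_n$,
\[
\partial_y\log P_{u'R_n}(y)\le\kappa u'R_n-W'(\delta R_n)\le-1 .
\]
Conditionally on $y\ge\delta R_n$, the excess $y-\delta R_n$ is therefore stochastically dominated by a standard exponential variable. By \eqref{eq:exp}, $\varphi'(u'R_n)\le\kappa(\delta R_n+1)$. Since $\delta$ is arbitrary and $\varphi'$ is nondecreasing, $\varphi'=o(R_n)$ uniformly on $[0,u'R_n]$. The same argument applies to $\psi'$.

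Let $E=-\log\pi$. By \eqref{eq:form},
\[
E(x,y)=E(0,0)+\int_0^x(V'+\varphi')+\int_0^y(W'+\psi')-\kappa xy .
\]
The rescaled derivatives of $V$ and $W$ are nonnegative and nondecreasing, with continuous limits. They therefore converge locally uniformly, and their integrals converge by dominated convergence. Uniformly on the square $(uR_n,vR_n)+[-1,1]^2$, we obtain
\begin{equation}\label{eq:scale}
E=R_n^2\bigl(\cE(u,v)+o(1)\bigr),\qquad\nabla E=R_n\bigl(\nabla\cE(u,v)+o(1)\bigr).
\end{equation}

\noindent\textbf{A product test function.}\hspace{6pt} Fix a nonzero $\vartheta\in C_c^\infty(-1,1)$. The probability density proportional to $e^{\kappa xy}\vartheta(x)^2\vartheta(y)^2$ has finite entropy and finite Fisher information. Let $\sigma_n$ be its translate by $(uR_n,vR_n)$. The terms $\kappa xy$ cancel in $\sigma_n/\pi$, so $\sigma_n/\pi=F_n(x)^2G_n(y)^2$ with $F_n,G_n\in C_c^\infty$. By \eqref{eq:scale},
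\begin{align*}
\Ent_\pi(F_n^2G_n^2)&=\int(\log\sigma_n+E)\,d\sigma_n=R_n^2\bigl(\cE(u,v)+o(1)\bigr),\\
4\int|\nabla(F_nG_n)|^2d\pi&=\int|\nabla\log\sigma_n+\nabla E|^2d\sigma_n=R_n^2\bigl(|\nabla\cE(u,v)|^2+o(1)\bigr).
\end{align*}
Apply the definition of $C^\oplus$, divide by $R_n^2$, and let $n\to\infty$.\qed

\subsection{The extremal marginals and the lower bounds in Theorems~\ref{thm:two}--\ref{thm:none}}\label{app:ex}

Let $R_n=2^{4^n}$ for $n\ge1$, so that $R_1=16$ and $R_{n+1}=R_n^4$.

\medskip\noindent\textbf{The measure $\nu_\star$.}\hspace{6pt} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Choose $r_n\in(0,n]$ such that every positive number is a limit point of $(r_n)$. Let $\nu_\star=e^{-W}$ be the even probability density with
\[
W'(y)=y+\sum_{n\ge1}r_nR_n\,\chi\bigl(y-\sqrt{R_n}\bigr)\qquad(y\ge0).
\]
The sum is locally finite and vanishes near $0$, so $W$ is smooth and $W''\ge1$. For fixed $v>0$ and large $n$, we have $W'(R_nv)=R_nv+\sum_{j\le n}r_jR_j$, and $\sum_{j<n}r_jR_j\le n^2R_n^{1/4}$. Hence, for every $J>0$, there is a subsequence along which
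\begin{equation}\label{eq:W}
W'(R_nv)/R_n\to J+v\qquad\text{for all }v>0 .
\end{equation}

\noindent\textbf{The measure $\mu_\star$.}\hspace{6pt} Put $x_n=R_n/2-2$. Let $\mu_\star=e^{-V}$ be an even probability density such that $V'$ is smooth and nondecreasing, equals $R_1$ on $[1/8,x_1]$, and equals $R_n$ on $[x_{n-1}+1,x_n]$ for $n\ge2$. Then
\begin{equation}\label{eq:V}
V'(R_nu)/R_n\to1\qquad\text{for all }0<u<1/2 .
\end{equation}

\begin{lemma}
The increasing map from the standard Gaussian to $\mu_\star$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
For $x\ge0$, let $T(x)=\mu_\star([x,\infty))$ and $h(x)=\mu_\star(x)/T(x)$. We have
\[
\frac1{h(x)}=\int_0^\infty e^{V(x)-V(x+t)}dt .
\]
By convexity, $h$ is nondecreasing and $h\ge V'$. The construction gives $V'(x)\ge2x+2$ for $x\ge1/8$, and $1/h(0)\le1/8+1/16$. Thus $h(x)\ge2x+2$ for all $x\ge0$, and
\[
2\log\frac1{T(x)}=2\log2+2\int_0^xh\le2\log2+2xh(x)\le h(x)^2 .
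\]
Let $G$ be standard Gaussian, and let $z$ satisfy $\Pr(G\ge z)=T(x)$. The Gaussian density at $z$ equals $T(x)\,\E[G\mid G\ge z]$. Jensen's inequality gives $e^{t\E[G\mid G\ge z]}\le e^{t^2/2}/T(x)$ for all $t$, so $\E[G\mid G\ge z]\le\sqrt{2\log(1/T(x))}\le h(x)$. The derivative of the map at $z$ is $\E[G\mid G\ge z]/h(x)\le1$. Symmetry covers $x<0$.
\end{proof}

We now apply Proposition~\ref{prop:saddle} three times.

\medskip\noindent\textbf{Equality in Theorem~\ref{thm:two}.}\hspace{6pt} For $(\nu_\star,\nu_\star)$, use \eqref{eq:W} with $J=1$. Then $\cE=u+v+\frac12(u^2+v^2)-\kappa uv$ on $[0,1/\kappa]^2$. At $u=v=1/\kappa$,
\[
2\cE=\frac{2(1+\kappa)}{\kappa^2},\qquad|\nabla\cE|^2=\frac2{\kappa^2}.
\]
Hence $C^\oplus\ge1+\kappa$.\qed

\medskip\noindent\textbf{Equality in Theorem~\ref{thm:one}.}\hspace{6pt} For $(\mu_\star,\nu_\star)$, use \eqref{eq:V}, and \eqref{eq:W} with $J=\kappa/2$. Then $\cE=u+\frac\kappa2v+\frac12v^2-\kappa uv$ on $[0,1/2]\times[0,1/\kappa]$. At $u=1/2$, we have $\nabla\cE=(s,t)$ with $s=1-\kappa v$ and $t=v$, and
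\[
2\cE=1+v^2=(s+\kappa t)^2+t^2 .
\]
As $v$ ranges over $[0,1/\kappa]$, the vector $(s,t)$ takes every direction in the positive quadrant. By \eqref{eq:eig}, $C^\oplus\ge\Gamma_\eps$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:none}.}\hspace{6pt} For $(\mu_\star,\mu_\star)$, \eqref{eq:V} gives $\cE=u+v-\kappa uv$. If $\kappa\ge2$, the point $u=v=1/\kappa$ lies in the rectangle. There $\cE=1/\kappa>0$ and $\nabla\cE=0$, so $C^\oplus$ cannot be finite.\qed

\subsection{Proof of Theorem~\ref{thm:zero}}

Suppose that every midpoint of two $1$-SLC measures on $\R^3$ has constant at most $K$. Fix $0<\theta<1/e$. Let $\lambda_\pm$ be the standard Gaussian on $\R^2$ conditioned on the convex set
\[
S_\pm=\{(s,w):|w|\le1,\ -1\le s\le\pm\theta w\}.
\]
Both measures are $1$-SLC, and they have the same $s$-marginal. Let $\gamma$ be the coupling of $(s,w)\sim\lambda_+$ and $(s',w')\sim\lambda_-$ in which $s'=s$ and, given $s$, the variables $w,w'$ are coupled increasingly.

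\medskip\noindent\textbf{The coupling $\gamma$ is a limit of optimal plans.}\hspace{6pt} For $0<\delta<1$, embed the two planes isometrically in $\R^3$ by
\[
X=(s,w,0),\qquad Y=\bigl(s',\,\delta w',\,\sqrt{1-\delta^2}\,w'\bigr).
\]
Adding independent $\mathcal N(0,\tau^2)$ noise normal to each plane, with $\tau\le1$, produces two $1$-SLC measures on $\R^3$. As $\tau\to0$, a subsequence of their optimal plans converges to an optimal plan between the planar measures \citep[Theorem~5.20]{villani}. This limit corresponds to a coupling $\gamma_\delta$ of $\lambda_\pm$ that maximizes $\E[ss'+\delta ww']$. By lower semicontinuity, its midpoint has constant at most $K$.

Let $\gamma_0$ be a weak limit point of $\gamma_\delta$ as $\delta\to0$. It maximizes $\E[ss']$, so $s=s'$ under $\gamma_0$. Since $\E_{\gamma_\delta}[ss']\le\E_\gamma[ss']$, optimality of $\gamma_\delta$ gives $\E_{\gamma_\delta}[ww']\ge\E_\gamma[ww']$, and the same holds for $\gamma_0$. Among couplings with $s=s'$, the unique maximizer of $\E[ww']$ is $\gamma$. Thus $\gamma_0=\gamma$. By lower semicontinuity again, the law $\lambda$ of $(s,w/2,w'/2)$ under $\gamma$ has $C(\lambda)\le K$.

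\medskip\noindent\textbf{The limit has a large constant.}\hspace{6pt} Let $F(z)=\chi\bigl(4(z_2-z_3)-1\bigr)$, with $\chi$ as in Appendix~\ref{app:ex}. If $s\le-\theta$, the conditional laws of $w$ and $w'$ coincide. Then $w=w'$, so $F=0$ and $\nabla F=0$. If $s\ge\theta/2$, then $w\ge1/2$ and $w'\le-1/2$, so $F=1$.

The set $S_+$ has area $2$, and the density of $\lambda_+$ on it lies between $1/(2e)$ and $e/2$. Its subsets $\{s>-\theta\}$ and $\{s\ge\theta/2\}$ have areas $2\theta$ and $\theta/8$. Jensen's inequality therefore gives
\[
\Ent_\lambda(F^2)\ge\Bigl(\int F^2d\lambda\Bigr)\log\frac1{\lambda(F\ne0)}\ge\frac\theta{16e}\log\frac1{e\theta},
\]
whereas $\int|\nabla F|^2d\lambda\le e\theta\,\Vert\nabla F\Vert_\infty^2$. The function $F$ does not depend on $\theta$, so these bounds contradict $C(\lambda)\le K$ for small $\theta$.

The statement about $\mathrm{Law}(X,Y)$ follows because $(x,y)\mapsto(x+y)/2$ is $2^{-1/2}$-Lipschitz.\qed

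\end{document}
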